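# Balanced Wandering Can Be Inferior with High Probability, but Only Given Enough States

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balanced wandering explores a Markov decision process by sampling the actions of each state without replacement. Carden and Walker showed that it can take longer on average to reach a goal than random action selection, which samples with replacement. This paper determines how reliably it can lose. Suppose that dead ends are permanent, that random action selection reaches the goal with probability at least $1-\epsilon$, and that balanced wandering reaches it with probability at most $\delta$, where $\epsilon,\delta\le 1/4$. For each fixed number $M\ge2$ of actions, the fewest states with which this can happen is of order $\log(1/\epsilon)\log(\log(1/\epsilon)/\delta)$, and deterministic processes attain this order. Without dead ends, for $K\ge2$ and a large number $N$ of states, the worst-case probability that balanced wandering finishes within $K$ times the duration of an independent run of random action selection is $\exp(-\Theta(N/K+\sqrt N))$. The constants in the constructions do not depend on $M$. The lower bounds lose at most a factor of order $\log M$, in the number of states and in the exponent respectively.

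**Keywords:** count-based exploration; without-replacement sampling; dead ends; hitting times; least action principle; Markov decision processes

## 1. Introduction

Place a walker at position 300 of a corridor whose positions are $0,1,\dots,400$. If a fair coin decides each step, the gambler's ruin formula says that the walker leaves by the left end with probability $1/4$. Now give each position an urn with one ball marked "left" and one marked "right", to be drawn without replacement and refilled when empty. Both directions are still treated alike. Yet the probability of leaving by the left end drops below $e^{-50}$, as Section 3 will show.

In reinforcement learning, the second rule is the *balanced wandering* of Kearns and Singh [1]. Carden and Walker [2] compared it with uniformly random action selection. They proved that its expected time to a goal is never larger with two states, and can be larger with three or more. The losses they observed were small. They asked how much worse the rule can be, proposed dead ends and criteria other than the mean as topics for study, and conjectured that the effect matters less in larger processes.

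The same rule has been studied on graphs, for its cover time [3] and as a growth model [4], and it is a close relative of the rotor walk. Holroyd and Propp [5] proved that the exit frequencies of a rotor walk on a finite graph over $n$ consecutive runs are within $O(1/n)$ of the exit probabilities of the random walk. For one run their bound is at least one, so it gives no restriction. Chan [6] showed that the two walks have equal expected visit counts on a finite undirected graph if the initial rotors form a uniform spanning forest. Balanced wandering initializes its states independently, and the corridor shows how much this changes.

This paper asks how many states it takes to make balanced wandering lose nearly every time. We give constructions and lower bounds that match for each fixed number of actions, first for falling into a permanent dead end and then for being slower by a factor $K\ge2$. In the worst case, the effect grows with the number of states and does not fade as actions are added.

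The answer for dead ends is essentially a product of two logarithms, like the bound of Moore and Shannon [7] for building a reliable relay from unreliable ones. By contrast, an automaton that reads independent samples can distinguish two distributions with error exponentially small in its number of states [8]. The difficulty in our lower bound is that the process may contain arbitrary cycles, through which the urns interact. We use two established tools: the cancellation of a harmonic function over complete rounds [5], and the least action principle for stacks [4,9]. The new step is to postpone two actions at selected states, and to show that the probability lost by doing so is paid for by a decrease in the harmonic function.

Section 2 defines the quantities to be estimated. Section 3 gives the construction for dead ends, and Section 4 gives the matching lower bound. Section 5 treats hitting times, and Section 6 lists what remains open.

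## 2. Preliminaries

A Markov decision process (MDP) has states $S=\{1,\dots,N\}$ and actions $A=\{1,\dots,M\}$, where $N,M\ge2$. It starts in state 1, and state $N$ is the goal. Action $a$ moves it from $v$ to $x$ with probability $\Pr(v,x,a)$. Write $P_af(v)=\sum_x\Pr(v,x,a)f(x)$. For $y:A\to\mathbb R$ and $U\subseteq A$, write $y(U)=\sum_{a\in U}y(a)$. Logarithms are natural unless a base is shown.

The strategies are those of [2].

- **Random Action Selection (RAS):** every action is drawn independently and uniformly from $A$.
- **Balanced Wandering (BW):** the visits to each state are divided into *rounds* of $M$ visits. Each round uses all the actions, in an independent uniformly random order.

Their hitting times for the goal are $\tau_R$ and $\tau_B$. A *dead end* is a state from which the goal is inaccessible. Dead ends are permanent here, whereas the experiments in [2] allow a reset.

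**Definition 1.** *For $0<\epsilon,\delta\le1/4$, let $N^*(\epsilon,\delta,M)$ be the fewest states in an MDP with $M$ actions such that $\mathbb P(\tau_R<\infty)\ge1-\epsilon$ and $\mathbb P(\tau_B<\infty)\le\delta$. Put*
$$\Phi(\epsilon,\delta)=\log\frac1\epsilon\cdot\log\frac{\log(1/\epsilon)}{\delta}.$$

**Definition 2.** *Let $p(N,M,K)$ be the infimum of $\mathbb P(\tau_B\le K\tau_R)$, for independent runs, over all MDPs with $N$ states, $M$ actions and no dead ends.*

## 3. A Construction for Dead Ends

A *corridor* has positions $0,\dots,4n$, is entered at $3n$, and is exited at $0$ or $4n$. Action 1 moves right, action 2 moves left, and all other actions stay in place. The following estimate is a form of the conservation law for rotor walks on a line (compare [5]). It is proved by counting edge crossings, as in [10].

**Lemma 1.** *RAS exits a corridor on the right with probability $3/4$. BW exits on the left with probability at most $e^{-n/2}$.*

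**Proof.** The first claim is the gambler's ruin formula. For the second, let $\xi(i,r)$ indicate that "right" precedes "left" in round $r$ at position $i$, and let $\xi(i,0)$ be additional independent fair bits. Set $r_0=0$, and for $1\le i<4n$ define
$$\ell_i=r_{i-1}+\mathbf 1\{i\le3n\},\qquad r_i=\max\{0,\ \ell_i-1+\xi(i,\ell_i)\}.$$
Since $\ell_i$ depends only on positions below $i$, the bits $\xi(i,\ell_i)$ are independent and fair.

Suppose that BW exits on the left. By induction, $\ell_i$ and $r_i$ are then its numbers of left and right moves from $i$. Indeed, the first equation counts the crossings between $i-1$ and $i$, and the second holds because the last move from each visited position is to the left. Therefore
$$0=r_{4n-1}\ge\sum_{i=1}^{4n-1}\xi(i,\ell_i)-(n-1).$$
By Hoeffding's inequality, the sum is at most $n-1$ with probability at most $\exp(-2(n+\frac12)^2/(4n-1))\le e^{-n/2}$. □

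**Theorem 1.** *For $M\ge2$ and $0<\epsilon,\delta\le1/4$, we have $N^*(\epsilon,\delta,M)\le100\,\Phi(\epsilon,\delta)$. The MDP can be taken to have deterministic transitions.*

**Proof.** Take $j=\lceil4\log(1/\epsilon)\rceil$ corridors with $n=\lceil2\log(j/\delta)\rceil$. Identify the right exit of each with the entrance of the next. Call the last right exit *pass*, and merge all left exits into one state called *fail*. RAS passes with probability $(3/4)^j\le\epsilon$, and BW fails with probability at most $je^{-n/2}\le\delta$. Make pass an absorbing dead end and fail the goal.

There are $j(4n-1)+2\le4jn$ states. The result follows from $j\le5\log(1/\epsilon)$ and $n\le5\log(\log(1/\epsilon)/\delta)$. □

This chain of corridors, with its two exits, will be called an *$(\epsilon,\delta)$-filter*.

## 4. A Lower Bound for Dead Ends

We first set up a way to compare different orders of the actions under the same random transitions. Let $T$ be a set of terminal states, accessible from every state, with $1\notin T$. Draw independent states $Y(v,a,r)$ with laws $\Pr(v,\cdot,a)$. The *move* $(v,a,r)$ is the $r$th use of $a$ at $v$, and it leads to $Y(v,a,r)$.

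A *schedule* assigns a sequence of permutations of $A$, its rounds, to every $v\notin T$. Together with $Y$, it determines a *run* from state 1, stopped on entering $T$. Independent uniform permutations give BW. Almost surely, each sequence $Y(v,a,\cdot)$ contains each possible destination infinitely often. The run of every schedule is then finite, since otherwise its infinitely visited states would form a closed set disjoint from $T$.

The *usage* $u(v,a)$ of a run counts its uses of $a$ at $v$. A vector is a *prefix* of a schedule at $v$ if it counts the actions in some initial segment of the schedule there. The next lemma is a version of the least action principle ([4], Lemma 2).

**Lemma 2.** *Fix $Y$. Let $w$ be the usage of an initial portion of some run, and let $z$ be the state where that portion ends. Let $u$ be the usage of the complete run of a schedule $\pi$. Suppose that every $v\notin T$ satisfies at least one of the following:*

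1. *$v\ne z$, and $w(v,\cdot)$ is a prefix of $\pi$ at $v$;*
2. *$u(v,\cdot)\le w(v,\cdot)$.*

*Then $u\le w$.*

**Proof.** Otherwise, consider the first move of the run of $\pi$ that is not a move of the portion. It is made from a state $v$ that violates condition 2, and so satisfies condition 1. Put $q=\sum_aw(v,a)$. The run of $\pi$ is then visiting $v$ for the $(q+1)$st time. All its earlier moves belong to the portion, so the portion also visits $v$ at least $q+1$ times. But the portion visits $v$ exactly $q$ times, because $v\ne z$. □

When $u\le w$, the run of $\pi$ visits only states that the other run visits, ends at the same terminal state, and takes no longer.

Let $U_v$ be the set of actions used in the last round begun at $v$. Let $J_v=|U_v|$, and let $\lambda_v$ be the last action used at $v$. If $v$ is never visited, $U_v$ is empty.

**Lemma 3.** *Suppose that every round at $v$ begins with a uniformly random ordering of a fixed set $F$ of $b$ actions, and ends with the other actions in a fixed order. Suppose that these orderings are independent of one another, of $Y$, and of the schedule elsewhere. Then for every $y:A\to\mathbb R$,*
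$$\mathbb E\big[y(U_v);\,1\le J_v\le b\big]=\mathbb E\Big[\frac{J_v}{b+1}\big(y(F)+y(\lambda_v)\big);\,1\le J_v\le b\Big].\tag{1}$$

The proof is an exchange argument, given in Appendix A.

Now partition $T$ into $T_0$ and $T_1$, and let $h(v)$ be the probability that RAS started at $v$ ends in $T_1$. For $v\notin T$, put
$$\Delta_v(a)=P_ah(v)-h(v),\qquad d_v=\max_a\Delta_v(a).$$
Then $\Delta_v(A)=0$ and $0\le d_v\le Mh(v)$.

**Definition 3.** *Given $\theta>0$, call $v\notin T$* ***heavy*** *if $d_v>\theta$, and* ***light*** *otherwise. At a heavy state, let $a_1$ and $a_2$ be actions with the largest and second largest values of $\Delta_v$. The* ***postponed schedule*** *is obtained from the BW schedule by moving $a_2,a_1$, in that order, to the end of every round at every heavy state.*

Write $X_0,\dots,X_\sigma$ for the postponed run and $u'$ for its usage. Write $u$ for the usage of BW with the same $Y$. In Lemmas 4 and 5, the variables $U_v,J_v,\lambda_v$ refer to the postponed run. Define
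$$W=\sum_{v\text{ heavy}}\frac{J_v}{M-1}\,\mathbf 1\{J_v<M\}.$$

**Lemma 4.** *The postponed run satisfies*
$$\mathbb E[h(X_\sigma)]+\theta\,\mathbb E[W]\le h(1)+\sum_{v\text{ light}}d_v.\tag{2}$$
*Moreover,*
$$\mathbb P(u\le u'\mid Y,\text{ postponed schedule})\ge\max\{M^{-4W},\,1-2W\}.\tag{3}$$

**Proof.** Subtract from $h(X_s)$ the sum of $\Delta_v(a)$ over the moves made before time $s$. The result, stopped at $\sigma$, is a martingale. It is bounded because complete rounds contribute zero. Hence
$$\mathbb E[h(X_\sigma)]=h(1)+\sum_{v\notin T}\mathbb E[\Delta_v(U_v)].$$

At a light state, Equation (1) with $F=A$ gives $\mathbb E[\Delta_v(U_v)]\le d_v$. At a heavy state, take $F=A\setminus\{a_1,a_2\}$. When $1\le J_v\le M-2$,
$$\Delta_v(F)+\Delta_v(\lambda_v)=-\Delta_v(a_1)-\Delta_v(a_2)+\Delta_v(\lambda_v)\le-d_v.$$
Also, $\Delta_v(U_v)$ equals $-d_v$ when $J_v=M-1$, and zero when $J_v\in\{0,M\}$. Therefore
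$$\mathbb E[\Delta_v(U_v)]\le-\theta\,\mathbb E\Big[\frac{J_v}{M-1};\,J_v<M\Big].$$
Summing over states proves (2).

For (3), Lemma 2 shows that it suffices for $u'(v,\cdot)$ to be a prefix of the BW schedule at every $v$. This is automatic at light states and when $J_v\in\{0,M\}$. At any other state, it holds if the corresponding BW round begins with the set $U_v$.

Under the conditioning, the original positions of $a_1,a_2$ are uniform, independently across rounds and states. The required events are thus independent. For $J_v=J$ their probabilities are
$$q_J=\frac{(M-J)(M-J-1)}{M(M-1)}\quad(J\le M-2),\qquad q_{M-1}=\frac1M.$$
In both cases $1-q_J\le2J/(M-1)$, so a union bound gives $1-2W$. For $M\ge3$, concavity of $\log q_J$ on $[0,M-2]$ gives
$$q_J\ge\binom M2^{-J/(M-2)}\ge M^{-4J/(M-1)}.$$
The bound $q_J\ge M^{-4J/(M-1)}$ also holds for $J=M-1$, including when $M=2$. Multiplying over states gives $M^{-4W}$. □

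**Lemma 5.** *Suppose that $h(1)\le2^{-k}$ for an integer $k\ge12$. Put $\mu=8N/k$ and $\theta_i=2^{-i}/\mu$. At least $k/2$ indices $i\in\{4,\dots,k\}$ are* ***good***, *meaning that the postponed run with threshold $\theta_i$ satisfies*
$$\mathbb E[W]\le2\mu,\qquad\mathbb P\Big(\max_{s\le\sigma}h(X_s)\ge2^{4-i}\Big)\le\frac18.\tag{4}$$

**Proof.** Let $m_i=\theta_i^{-1}\sum_{v:\,d_v\le\theta_i}d_v$. Each state contributes at most 2 to $\sum_im_i$, by a geometric series. So at most $2N/\mu=k/4$ indices have $m_i>\mu$, and at least $k-3-k/4\ge k/2$ remain. For these, the right side of (2) is at most $2^{-k}+\mu\theta_i\le2\mu\theta_i=2^{1-i}$. This gives the bound on $\mathbb E[W]$.

Now enlarge $T$ by all states with $h\ge2^{4-i}$. The proof of (2) used only $\Delta_v(A)=0$ outside the terminal set, so it still applies, and the right side does not increase. Markov's inequality gives the second bound. □

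Notice that a run on which $h$ stays below $2^{4-i}\le1$ must end in $T_0$.

**Theorem 2.** *For $M\ge2$ and $0<\epsilon,\delta\le1/4$,*
$$N^*(\epsilon,\delta,M)\ge\frac{\Phi(\epsilon,\delta)}{768\log M}.$$

The idea is as follows. To reach a dead end, BW must carry $h$ upward through about $k=\log_2(1/\epsilon)$ scales. A typical scale is served by only about $N/k$ states, so BW stalls there with probability at least $M^{-O(N/k)}$. Stalling at well separated scales gives disjoint events, whose probabilities must sum to at most $\delta$.

**Proof.** Take an MDP as in Definition 1. Let $T_0=\{N\}$, and let $T_1$ be the set of dead ends. Then $h(1)\le\epsilon\le2^{-k}$, where $k=\lfloor\log_2(1/\epsilon)\rfloor$.

Suppose first that $k<12$. Choose $\theta$ smaller than every positive $d_v$. By (2), the postponed run reaches the goal with probability at least $3/4$. Since $W\le N$, inequality (3) gives $\delta\ge\frac34M^{-4N}$. Consequently,
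$$\Phi(\epsilon,\delta)\le9\log\frac9\delta\le36\log\frac3{4\delta}\le144N\log M.$$

Now suppose that $k\ge12$, and fix a good index $i$. By (3) and (4), $\delta\ge\frac78-4\mu$, so $\mu\ge1/8$.

With probability at least $3/4$, the postponed run has $W\le16\mu$ and keeps $h$ below $2^{4-i}$, and hence reaches the goal. The postponed run and BW agree until their first arrival at a heavy state. So the probability that the postponed run reaches the goal without visiting a heavy state is at most $\delta\le1/4$. Thus, with probability at least $1/2$, it has both properties above and visits a heavy state.

Let $D$ be the largest $d_v$ among the nonterminal states visited by BW. On the event just described, $D>\theta_i$. If also $u\le u'$, then BW reaches the goal and $D\le M2^{4-i}=16M\mu\theta_i$. With $g=\lceil\log_2(16M\mu)\rceil$, inequality (3) yields
$$\mathbb P\big(\tau_B<\infty,\ \theta_i<D\le2^g\theta_i\big)\ge\tfrac12M^{-64\mu}.$$
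These events are disjoint for distinct indices congruent modulo $g$. Some residue class contains at least $k/(2g)$ good indices, so
$$\delta\ge\frac{k}{4g}M^{-64\mu}.$$

Put $x=8\mu\log_2M\ge1$. Then $g\le2+\log_2M+\log_2(8\mu)\le4x$, and so $4g\le16^x=M^{32\mu}$. It follows that
$$\delta\ge kM^{-96\mu}=kM^{-768N/k}.$$
Since $k\ge\log(1/\epsilon)$, rearranging completes the proof. □

For fixed $M$ and large $N$, two special cases are worth recording. If $\epsilon=\delta$, the best common value achievable with $N$ states is $\exp(-\Theta(\sqrt N))$. If $\delta=1/4$, the best value of $\epsilon$ is $\exp(-\Theta(N/\log N))$.

Both proofs also allow the goal and the dead ends to exchange roles. The same bounds therefore hold for the fewest states with which BW succeeds with probability at least $1-\delta$ while RAS succeeds with probability at most $\epsilon$.

## 5. Matching Bounds for Hitting Times

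**Theorem 3.** *There are absolute constants $c,C,N_0>0$ such that, for all $M\ge2$, $K\ge2$ and $N\ge N_0$,*
$$\exp\Big[-C\Big(\frac{N\log M}K+\sqrt{N\log M}\Big)\Big]\le p(N,M,K)\le\exp\Big[-c\Big(\frac NK+\sqrt N\Big)\Big].$$

The two terms correspond to two ways of delaying BW. It can be steered into one very slow state, which acts like a dead end and accounts for $\sqrt N$. It can also be delayed in about $N/K$ independent stages, each having about $K$ states. The lower bound says that, for fixed $M$, no other design improves the order of the exponent.

**Proof of the lower bound.** Put $\nu=N\log M>1$ and $k=\lceil120\nu/K+12\sqrt\nu\rceil$. Let $t$ be the least integer with $\mathbb P(\tau_R>t)\le4^{-k}$. Then $t\ge1$ and $\mathbb P(\tau_R\ge t)>4^{-k}$. Using a subscript for the starting state, take
$$T_0=\{N\},\qquad T_1=\{v:\mathbb P_v(\tau_R>t)>2^{-k}\}.$$
State 1 is in neither set, and the strong Markov property gives $h(1)\le2^{-k}$. Fix a good index from Lemma 5. We will bound the length $\sigma$ of its postponed run.

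Let $\sigma_R$ be the time that RAS takes to enter $T$. The definition of $T_1$ gives $\mathbb P_v(\sigma_R>jt)\le2^{-jk}$ for all $v$ and all integers $j\ge0$. Define $\beta$ by $e^{\beta t}=2^{k/2}$, and let $f(v)=\mathbb E_v[e^{\beta\sigma_R}]$. Then
$$1\le f(v)\le\sum_{j\ge0}2^{-jk}2^{(j+1)k/2}\le2e^{\beta t}.$$

For $v\notin T$, the numbers $x_v(a)=e^\beta P_af(v)/f(v)$ have average one. Set $y_v(a)=\max\{\log x_v(a),-1\}$. Then $-1\le y_v(a)\le\log M$. Also $y_v(A)\le0$, since $y_v(a)\le x_v(a)-1$.

By Jensen's inequality, using $a$ at $v$ changes $\log f$ by at most $y_v(a)-\beta$ in conditional expectation. Sum this along the postponed run up to time $\min(\sigma,s)$, and let $s\to\infty$. Complete rounds contribute at most zero to the accumulated $y_v(a)$. These sums are therefore uniformly bounded above, and Fatou's lemma gives
$$\beta\,\mathbb E[\sigma]\le\log f(1)+\sum_{v\notin T}\mathbb E[y_v(U_v)].$$

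Any set $F$ that omits at most two actions has $y_v(F)\le2$. Together with Equation (1), this gives $\mathbb E[y_v(U_v)]\le2+\log M\le4\log M$ at both light and heavy states. Hence $\beta\,\mathbb E[\sigma]\le\beta t+5\nu$. Since $\beta t\ge k/3$,
$$\mathbb E[\sigma]\le t\Big(1+\frac{15\nu}k\Big)\le t\Big(1+\frac K8\Big),\qquad\text{so}\qquad\mathbb P(\sigma>Kt)\le\frac58.$$

By (4), with probability at least $1/8$ the postponed run reaches the goal by time $Kt$ and has $W\le16\mu$. Inequality (3) and the independence of $\tau_B$ and $\tau_R$ now give
$$\mathbb P(\tau_B\le K\tau_R)\ge\mathbb P(\tau_R\ge t)\,\mathbb P(\tau_B\le Kt)\ge\tfrac18\,4^{-k}e^{-512\nu/k}.$$
The choice of $k$ yields the stated bound. □

**Proof of the upper bound.** A *waiting state* stays in place with probability $1-1/\Lambda$ under every action, and otherwise moves to a specified successor. We connect filters and waiting states acyclically. Each filter is then entered at most once, with an unused schedule. As $\Lambda\to\infty$, the hitting time divided by $\Lambda$ converges in law to a sum of independent exponential variables of mean one, with one term for each waiting state visited. Call these limits $G_B$ and $G_R$. Unreachable states leading to the goal can be added to make the number of states exactly $N$.

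*The case $K>\sqrt N$.* Take a filter with $\epsilon=\delta=e^{-\sqrt N/20}$. By Theorem 1 it has at most $N/2$ states. Send fail directly to the goal, and send pass to the goal through a waiting state. If BW passes and RAS fails, then $\tau_B/\tau_R\to\infty$ in probability as $\Lambda\to\infty$. Thus $p(N,M,K)\le2e^{-\sqrt N/20}$.

*The case $K\le\sqrt N$.* For a power of two $L\ge4$, build a *block* with waiting states $z_1,\dots,z_L$, entrance $z_1$ and exit $z_{L+1}$. For each level $0\le i\le\log_2L$ and each multiple $x$ of $2^i$ in $\{1,\dots,L\}$, include a $(2^{-i-2},1/4)$-filter labelled $(i,x)$. Connect them as follows.

- The successor of $z_x$ is the entrance of filter $(0,x)$.
- Passing filter $(i,x)$ leads to $z_{x+1}$.
- Failing it leads to filter $(i+1,x')$, where $x'$ is the least multiple of $2^{i+1}$ with $x'\ge x$. At the top level, failing leads to the exit.

By Theorem 1, the number of states in a block is $L+\sum_iL2^{-i}\,O((i+2)^2)=O(L)$.

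Let $Q$ be the number of waiting states visited in a block. After leaving one, RAS must pass a filter to reach another, which has probability at most $\sum_i2^{-i-2}=1/2$. Hence
$$\mathbb P(Q>q)\le2^{-q}\quad\text{under RAS},\qquad q=0,1,\dots\tag{5}$$

After leaving $z_x$, BW reaches level $i$ with conditional probability at most $4^{-i}$. If level $i$ is the last one it tries, the index $x$ advances by at most $2^i$. The conditional expected advance is therefore at most 2. Exiting requires a total advance of $L$, so Markov's inequality applied to the first $L/4$ advances gives
$$\mathbb P(Q>L/4)\ge\tfrac12\quad\text{under BW}.\tag{6}$$

Choose $256K\le L<512K$, and place as many blocks in series as $N$ allows, followed by the goal. Their number $n$ is of order $N/K$, and their contributions are independent.

By (5), the contribution of a block to $G_R$ is stochastically dominated by an exponential variable of mean 2. So $\mathbb E[e^{G_R/4}]\le2^n$, and $\mathbb P(G_R>8n)\le e^{-n}$. By (6),
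$$\mathbb E\big[e^{-4G_B/L}\big]\le\Big(\tfrac12+\tfrac12(1+4/L)^{-L/4}\Big)^n\le(3/4)^n,$$
so $\mathbb P(G_B\le8Kn)\le e^{n/8}(3/4)^n\le e^{-n/8}$. Therefore
$$p(N,M,K)\le\mathbb P(G_B\le KG_R)\le2e^{-n/8}.$$

In each case the exponent obtained is of order $N/K+\sqrt N$. Taking $N_0$ large absorbs the factor 2. □

A single block also settles the comparison of expected hitting times when each strategy is given its worst starting state.

**Corollary 1.** *In every MDP without dead ends, $\max_v\mathbb E_v[\tau_B]\le N\max_v\mathbb E_v[\tau_R]$. For every $M\ge2$, the factor $N$ is optimal up to an absolute constant.*

**Proof.** Let $H(v)=\mathbb E_v[\tau_R]$. For $v\ne N$, let $y_v(a)=1+P_aH(v)-H(v)$. Then $y_v(A)=0$ and $y_v(a)\le\max H$. For BW started at $s$, the martingale argument of Lemma 4 and Equation (1) give
$$\mathbb E_s[\tau_B]=H(s)+\sum_{v\ne N}\mathbb E_s[y_v(U_v)]\le N\max H.$$
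For optimality, take one block with $L$ of order $N$ and let $\Lambda\to\infty$. By (5), $\max H\le(2+o(1))\Lambda$. By (6), $\mathbb E[\tau_B]\ge\Lambda L/8$. □

## 6. Conclusions

Balanced wandering can miss a goal that random action selection finds almost every time, even when all transitions are deterministic. For each fixed number of actions, this paper has determined the order of the number of states required. It has also determined the order of the exponent that governs how reliably BW can be slower by a factor $K\ge2$. Several questions remain.

*Can additional actions make the effect stronger?* The constructions need only two useful actions. The lower bounds leave room for a gain of order $\log M$, which enters mainly when a postponed run stops near the end of a round. We do not know whether this gain can be realized.

*What happens for $1\le K<2$?* The upper bound in Theorem 3 extends by monotonicity, with a smaller constant $c$. The lower bound uses Markov's inequality for the length of the postponed run, and that step fails at $K=1$.

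*What happens in a typical process?* All the results here concern the worst case. They do not decide the conjecture of Carden and Walker for the randomly generated processes that suggested it.

## Abbreviations

| | |
|---|---|
| MDP | Markov Decision Process |
| RAS | Random Action Selection |
| BW | Balanced Wandering |

## Appendix A. Proof of Equation (1)

Fix $r$, and condition on everything except the ordering of $F$ in round $r$ at $v$. This determines whether round $r$ is begun. Suppose that it is.

Call a subset of $F$ *final* if, for some ordering, round $r$ is the last round begun at $v$ and $U_v$ is that subset. Call a subset *fatal* if it contains a final set, and *safe* otherwise. The empty set is safe.

We claim that, for every ordering and every $1\le j\le b$, the run uses the first $j$ actions of the round and then returns to $v$ if and only if those actions form a safe set. If it does not do so, they contain a final set by definition. Conversely, suppose that it does, and that they contain the final set of another ordering. Apply Lemma 2 to the portion of the run up to this return and to the complete run of the other ordering. Condition 2 holds at $v$, and condition 1 holds elsewhere. The portion therefore contains a move into $T$, which is impossible.

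If $F$ is safe, round $r$ contributes nothing to either side of (1). Otherwise round $r$ is the last round, and $U_v$ is the shortest fatal initial segment of the ordering.

In that case, insert a marker $*$ uniformly into one of the $b+1$ gaps of the ordering. Let $I(c)$ be the set of actions preceding a symbol $c$. Then $a\in U_v$ exactly when $I(a)$ is safe. Likewise, $*$ precedes $\lambda_v$ exactly when $I(*)$ is safe. Given the ordering, this last event has probability $J_v/(b+1)$.

Fix $a\in F$. Exchanging $a$ and $*$ preserves the uniform law of the arrangement. After the exchange, the set preceding $*$ is the original $I(a)$ if $a$ came first, and is $I(a)\cup\{a\}$ if $*$ came first. Hence
$$\mathbb P(I(*)\text{ safe})=\mathbb P(I(a)\text{ safe})-\mathbb P\big(*\text{ precedes }a,\ I(a)\text{ safe},\ I(a)\cup\{a\}\text{ fatal}\big).$$
The last event says that $\lambda_v=a$ and that $*$ precedes $\lambda_v$. Therefore
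$$\mathbb P(a\in U_v)=\mathbb E\Big[\frac{J_v}{b+1}\big(1+\mathbf 1\{\lambda_v=a\}\big)\Big].$$
Multiply by $y(a)$, sum over $a\in F$, remove the conditioning, and sum over $r$. This gives (1). □

## References

1. Kearns, M.; Singh, S. Near-Optimal Reinforcement Learning in Polynomial Time. *Mach. Learn.* **2002**, *49*, 209–232.
2. Carden, S.W.; Walker, S.D. Exploration Using Without-Replacement Sampling of Actions Is Sometimes Inferior. *Mach. Learn. Knowl. Extr.* **2019**, *1*, doi:10.3390/make1020041.
3. Fang, G.; Samorodnitsky, G.; Xu, Z. A Cover Time Study of a non-Markovian Algorithm. *arXiv* **2023**, arXiv:2306.04902.
4. Friedrich, T.; Levine, L. Fast Simulation of Large-Scale Growth Models. *Random Struct. Algorithms* **2013**, *42*, 185–213.
5. Holroyd, A.E.; Propp, J. Rotor Walks and Markov Chains. *Contemp. Math.* **2010**, *520*, 105–126.
6. Chan, S.H. Rotor Walks on Transient Graphs and the Wired Spanning Forest. *arXiv* **2018**, arXiv:1809.09790.
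7. Moore, E.F.; Shannon, C.E. Reliable Circuits Using Less Reliable Relays. *J. Franklin Inst.* **1956**, *262*, 191–208, 281–297.
8. Hellman, M.E.; Cover, T.M. Learning with Finite Memory. *Ann. Math. Stat.* **1970**, *41*, 765–782.
9. Diaconis, P.; Fulton, W. A Growth Model, a Game, an Algebra, Lagrange Inversion, and Characteristic Classes. *Rend. Sem. Mat. Univ. Politec. Torino* **1991**, *49*, 95–119.
10. Kesten, H.; Kozlov, M.V.; Spitzer, F. A Limit Law for Random Walk in a Random Environment. *Compos. Math.* **1975**, *30*, 145–168.
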